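# Learning the Kalman Filter Online: Tangent Regularization and Optimal Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online prediction of the output of an unknown, partially observed, non-explosive linear Gaussian system. Existing algorithms regress on a growing window of past outputs, and Qian and Zheng give a regret bound of $O(\log^3N)$ against the Kalman filter. Most directions of this regression are redundant. We suppress them by regularizing toward an estimated tangent space of the set of low-order filters. The resulting algorithm needs no tuning, takes polylogarithmic amortized time per step, and has regret $O(\log N)$ with an explicit leading constant. We also prove that no predictor achieves a smaller order. For stable innovation models with $n$ states, $m$ outputs and innovation covariance at most $\sigma^2I$, our leading term $2mn\sigma^2\log N$ is exactly optimal.

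## 1 Introduction

The Kalman filter [1] is the mean-square optimal predictor of a linear Gaussian system, but it is built from the system matrices and noise covariances. When these are unknown, a predictor must be learned from the outputs. The price of learning is the *regret*, the excess squared error over the Kalman filter in $N$ steps.

The classical literature treats this question asymptotically. Wei [2] found the coefficient of $\log N$ for least squares in finite autoregressions, where the squared multiplicities of the unit roots appear. Lai and Ying [3] and Gerencsér [4] obtained logarithmic rates for ARMA-type models of known order, under conditions such as stability or positive realness. Rissanen [5] proved lower bounds for parametric families.

Finite-time guarantees for partially observed, non-explosive systems are more recent. Tsiamis and Pappas [6], Ghai et al. [7] and Rashidinejad et al. [8] proved polylogarithmic bounds. Qian and Zheng [9] rescaled the regression with a forgetting factor and lowered the exponent to three, the smallest we know of in this setting. Later, Ye et al. [10] analyzed gradient descent for stable systems. Pai and Zheng [11] obtained exponent two in a different problem, with bounded adversarial noise.

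**Table 1.** Finite-time regret bounds. The first two exponents are as reported in [9].

| Work | Regret | Noise | Systems |
|---|---|---|---|
| Rashidinejad et al. [8] | $O(\log^{11}N)$ | Gaussian | $\rho(A)\le1$, conditions on the filter |
| Tsiamis and Pappas [6] | $O(\log^6N)$ | Gaussian | $\rho(A)\le1$, diagonalizable filter |
| Ye et al. [10] | $O(\log^4N)$ | Gaussian | $\rho(A)<1$ |
| Qian and Zheng [9] | $O(\log^3N)$ | Gaussian | $\rho(A)\le1$, diagonalizable filter |
| Pai and Zheng [11] | $O(\log^2N)$ | bounded | $\rho(A)\le1$, known model or real spectrum |
| This paper | $O(\log N)$, optimal | Gaussian | $\rho(A)\le1$ |

We determine the optimal order for the Gaussian problem, and make two contributions.

- **Algorithm.** We introduce Online Prediction with Tangent regularization (`OPT`), a recursive least-squares method whose regularizer is learned from the data. It is not given the state dimension, a stability margin, the horizon or the confidence level.
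- **Guarantees.** We prove a high-probability $O(\log N)$ bound that holds for all $N$ at once. Its leading constant depends only on the dimensions, the innovation variance and the Jordan blocks on the unit circle. A lower bound shows that each of these dependences is necessary.

Section 2 formulates the problem, Section 3 presents `OPT`, and Section 4 states the bounds. Section 5 concludes. The appendix contains the complete proofs.

## 2 Preliminaries and Problem Formulation

### 2.1 The Kalman Filter and the Innovation Model

Consider the system
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,\tag{1}$$
with $x_k\in\mathbb R^n$, $y_k\in\mathbb R^m$, $\rho(A)\le1$ and $(A,C)$ detectable. The noises are independent white Gaussian sequences with covariances $Q,R\succ0$. Let $P$ be the stabilizing solution of
$$P=APA^\top+Q-L\bar RL^\top,\qquad \bar R=CPC^\top+R,\qquad L=APC^\top\bar R^{-1}.$$
The steady-state Kalman prediction $\hat y_k=C\hat x_k$ is defined by
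$$\hat x_{k+1}=A\hat x_k+Le_k,\qquad y_k=C\hat x_k+e_k,\qquad \hat x_0=0.\tag{2}$$
The matrix $F=A-LC$ is stable. If $x_0\sim\mathcal N(0,P)$, the innovations $e_k$ are i.i.d. $\mathcal N(0,\bar R)$ [1]. These are the only properties we need.

**Assumption 1.** The outputs follow (2), where the $e_k$ are i.i.d. $\mathcal N(0,\bar R)$, $\bar R\succ0$, $\rho(A)\le1$ and $\rho(F)<1$.

Let $\kappa_1,\kappa_2,\dots$ be the sizes of the complex Jordan blocks of $A$ whose eigenvalues have modulus one. Define
$$n_u=\sum_j\kappa_j,\qquad K=\sum_j\kappa_j^2,\qquad \sigma^2=\|\bar R\|.$$
We take $(A,L,C)$ to be minimal, that is, controllable and observable. This loses no generality for the upper bound. Removing the uncontrollable and unobservable parts preserves $y$, $\hat y$ and Assumption 1, and it cannot increase $n$ or $K$.

### 2.2 Model-free Prediction and Regret

A predictor is a sequence of measurable maps $\tilde y_k=f_k(y_0,\dots,y_{k-1})$, with $\tilde y_0=0$. As in [9], its regret is
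$$\mathcal R_N=\sum_{k=1}^N\left(\|y_k-\tilde y_k\|^2-\|y_k-\hat y_k\|^2\right).$$
All signals are set to zero at negative times. For a window length $p$, put
$$Z_k=[y_{k-1}^\top,\dots,y_{k-p}^\top]^\top,\qquad \mathcal G(F,L,C)=[CL,\ CFL,\ \dots,\ CF^{p-1}L].$$
Write $G=\mathcal G(F,L,C)$ and $G_j=CF^{j-1}L$. Unrolling $\hat x_{k+1}=F\hat x_k+Ly_k$ gives
$$y_k=GZ_k+b_k+e_k,\qquad b_k=CF^p\hat x_{k-p}.\tag{3}$$

### 2.3 Redundant Directions in the Regression

To make the bias $b_k$ negligible, $p$ must in general grow at least like $\log N$. The usual analysis of least squares then charges $\log N$ for each of the $m^2p$ coefficients, so it cannot go below $\log^2N$.

However, the filters of order $n$ form a set of dimension only $2mn$. A pilot estimate from $T$ samples locates $G$ to within about $T^{-1/2}$. The tangent space at that estimate therefore passes within about $T^{-1}$ of $G$. This suggests that only the tangent directions need to be learned during the next $T^{3/2}$ steps.

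## 3 Online Prediction with Tangent Regularization

Time is divided into epochs that start at $T_1=3$ and $T_{l+1}=\lfloor T_l^{3/2}\rfloor$. In the epoch starting at $T$, we use
$$p=2\lceil\log^2T\rceil,\qquad \gamma=e^{-\sqrt{\log T}},\qquad \mu=T^{7/4}.\tag{4}$$

### 3.1 Estimating the Tangent Space

The pilot is the ridge estimate
$$\hat G=\sum_{t<T}y_tZ_t^\top V_T^{-1},\qquad V_k=I+\sum_{t<k}Z_tZ_t^\top.\tag{5}$$
From its blocks, form the Hankel matrices $\hat H=[\hat G_{i+j-1}]$ and $\hat H'=[\hat G_{i+j}]$, with $1\le i,j\le p/2$. Let $\mathsf U\Sigma\mathsf V^\top$ be the part of the singular value decomposition of $\hat H$ with singular values above $T^{-1/4}$. Define
$$\hat F=\mathsf U^\top\hat H'\mathsf V\Sigma^{-1},\quad \hat L=\text{first block column of }\Sigma\mathsf V^\top,\quad \hat C=\text{first block row of }\mathsf U.\tag{6}$$
Let $\mathcal M\subseteq\mathbb R^{m\times mp}$ be the range of the differential of $\mathcal G$ at $(\hat F,\hat L,\hat C)$. If no singular value is kept, $\mathcal M=\{0\}$. Let $\Pi$ be the orthogonal projection onto $\mathcal M^\perp$ in the Frobenius inner product.

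### 3.2 Regularized Online Regression

At time $k$ in the epoch we predict $\tilde y_k=\tilde G_kZ_k$, where $\tilde G_k$ minimizes
$$J_k(X)=\gamma\|(X-\hat G)V_T^{1/2}\|_{\rm F}^2+\mu\|\Pi X\|_{\rm F}^2+\sum_{t=T}^{k-1}\|y_t-XZ_t\|^2.\tag{7}$$
Identify $X$ with its vectorization, so that $XZ_k=\Phi_kX$ with $\Phi_k=Z_k^\top\otimes I_m$. The quadratic part of $J_T$ has matrix $W_T=\gamma V_T\otimes I_m+\mu\Pi$, and
$$W_{k+1}=W_k+\Phi_k^\top\Phi_k,\qquad \tilde G_{k+1}=\tilde G_k+W_{k+1}^{-1}\Phi_k^\top(y_k-\tilde y_k).\tag{8}$$

> **Algorithm 1 (`OPT`).** Predict zero for $k<3$. Then, for $l=1,2,\dots$:
> 1. Set $T=T_l$ and choose $p,\gamma,\mu$ by (4).
> 2. Compute the pilot (5), the realization (6) and the projection $\Pi$.
> 3. Compute $W_T$ and the minimizer $\tilde G_T$ of $J_T$.
> 4. For $T\le k<T_{l+1}$, predict $\tilde G_kZ_k$, observe $y_k$, and apply (8).

The first $N$ steps take $N\operatorname{poly}(m,\log N)$ operations, counting matrix factorizations at their usual cost.

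**Remark 1 (Origins).** Following a long autoregression with a linearized correction goes back to Hannan and Rissanen [12]. Formula (6) is the Ho–Kalman realization; see [13, 14] for perturbation bounds and order selection. Using the regularizer to express the structure of $G$ is the idea of [9], where the regularizer is fixed and diagonal. Our factor $\gamma$ has a different purpose from the forgetting factor there: it discounts the data of earlier epochs.

## 4 Optimal Logarithmic Regret of the `OPT` Algorithm

### 4.1 Upper and Lower Bounds

**Theorem 1.** Under Assumption 1, there is a constant $c$, depending only on the system, with the following property. For every $\delta\in(0,1)$, with probability at least $1-\delta$, `OPT` satisfies
$$\mathcal R_N\le\sigma^2m(2n+K)\log N+c\sqrt{\log N}+c\log^c(e/\delta)\qquad\text{for all }N\ge1.$$
The same holds for (1) with any Gaussian or deterministic $x_0$ independent of the noises, with $c$ also depending on the law of $x_0$.

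Compared with [9, Theorem 1], the order drops from $\log^3N$ to $\log N$, and the confidence level enters additively. The matrix $F$ need not be diagonalizable, and the regret is counted from the first step. The constant $c$ is not uniform over systems. In particular, it depends on the smallest nonzero Hankel singular value of the filter.

For the lower bound, let $g\le m$ be the largest geometric multiplicity of an eigenvalue of $A$ of modulus one. Set $g=0$ if $A$ is stable.

**Theorem 2.** Fix any predictor and a minimal model $(A,L,C,\bar R)$ with $n\ge1$ that satisfies Assumption 1. Let
$$D=m(2n+K)-g(n_u+K).$$

**(a)** Every neighborhood of $(A,L,C)$ contains a model satisfying Assumption 1, with the same $\bar R$ and the same Jordan blocks on the unit circle, for which
$$\liminf_{N\to\infty}\frac{\mathcal R_N}{\log N}\ge\lambda_{\min}(\bar R)\,D\qquad\text{almost surely}.$$

**(b)** If the given model comes from an $n$-state system (1), the nearby model can be chosen to do so too, with $D-mn$ in place of $D$. If also $m=1$ and $A$ is invertible, the constant $D$ can be kept.

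For $\bar R=\sigma^2I$, the two theorems compare as follows.

- For stable models, both constants equal $2mn\sigma^2$. When $m=1$, this is also optimal within the class (1).
- With eigenvalues on the unit circle, the lower constant in (a) is at least $1-g/m$ times the upper one.
- Within the class (1), the constants differ by a factor of at most four whenever $g\le m/2$. Thus the quadratic dependence on Jordan block sizes cannot be removed.

### 4.2 Proof Sketches

**Step 1: Regret and determinants.** No single sample has much influence on the fit, even if the outputs grow polynomially. This lets us bound the regret over a part $[T,N)$ of an epoch by $\sigma^2\log(\det W_N/\det W_T)$, plus an error that is summable over epochs.

**Step 2: Effective dimension.** We show that this log-determinant is at most
$$2mn\log(N/T)+m\big(\psi(N)-\psi(T)\big)$$
up to lower-order terms. Here $\psi$ measures the growth of the marginally stable state. The main point is that the tangent space already accounts for all the rapidly growing directions, so none is counted twice.

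**Step 3: Summation.** The function $\psi$ does not depend on the epoch, so the bounds telescope. Its final value is at most $K\log N$ plus a lower-order term.

The lower bound follows Rissanen's volume argument [5]. The additional work is to build confidence sets of volume $N^{-D/2+o(1)}$ for partially observed systems with eigenvalues on the unit circle.

## 5 Conclusion

The optimal regret for learning the Kalman filter of a fixed non-explosive Gaussian system has order $\log N$, and a recursive least-squares method with a learned regularizer attains it. We have identified the exact constant for stable innovation models with isotropic innovations. Our constants do not match for anisotropic innovations, for eigenvalues on the unit circle, or within the class (1) when $m\ge2$. Closing these gaps and removing the Hankel singular value from the lower-order terms are left open.

# Appendix

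Appendix A gives properties of the system, and Appendix B states the probabilistic tools. Appendices C and D prove Theorems 1 and 2.

**Notation.** The letter $c$ denotes a positive constant that depends only on the system and may change between occurrences. Fix $\delta$ and an integer $T\ge3$, use the parameters (4), and put $\ell=\log(T/\delta)$. We write $a\lesssim b$ for $a\le c\ell^cb$, also in the semidefinite order. In particular, $p\lesssim1$.

We call $T$ *large* if $T\ge T_*=c_*\log^{c_*}(e/\delta)$, where the system constant $c_*\ge3$ is increased finitely many times below. Since $\ell\le\log T\cdot\log(e/\delta)$, any fixed requirement $c\ell^c\gamma^{-c}\le T^a$ with $a>0$ holds for large $T$.

Choose real coordinates in which $A=\operatorname{diag}(A_u,A_s)$, where $A_s$ is stable and the spectrum of $A_u$ lies on the unit circle. Partition $C=[C_u,C_s]$, $L=(L_u;L_s)$ and $\hat x_k=(u_k;x^s_k)$ accordingly. Define
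$$U_k=\sum_{t<k}u_tu_t^\top,\qquad \psi(k)=\log\det(I+U_k/k),\qquad \Psi=\begin{bmatrix}C_uA_u^{-1}\\ \vdots\\ C_uA_u^{-p}\end{bmatrix}.$$
Empty matrices have determinant one, and $\dagger$ denotes the pseudoinverse.

## A Properties of the Linear Stochastic System

### A.1 Basic bounds and persistent excitation

**Lemma 1.** For large $T$, there is an event $\mathcal E_T$ of probability at least $1-\delta/(2T)$ on which:

- (a) $\|e_k\|\lesssim1$, $\|Z_k\|\le T^c$ and $\|b_k\|\le T^{-3}$ for $k\le T^{3/2}$;
- (b) $e^{\psi(k)}\lesssim k^K$ for $1\le k\le T^{3/2}$;
- (c) $V_T\gtrsim TI$;
- (d) $\|(\hat G-G)V_T^{1/2}\|_{\rm F}\lesssim1$.

*Proof.* We allow failure probability $\delta/(8T)$ for each part.

(a) Gaussian tails and a union bound give the first claim. The others follow from $\|A^j\|\le c(1+j)^n$, the geometric decay of $\|F^j\|$, and $p\ge2\log^2T$.

(b) Pass to a complex Jordan basis of $A_u$. This changes $\det(I+U_k/k)$ by a bounded factor. In a block of size $\kappa$, number the coordinates so that the $i$th coordinate of $u_t$ has second moment at most $ct^{2i-1}$, for $1\le i\le\kappa$. By Gaussian tails, the corresponding diagonal entry of $I+U_k/k$ is $\lesssim k^{2i-1}$ for all $k\le T^{3/2}$. Now use Hadamard's inequality and $\sum_{i\le\kappa}(2i-1)=\kappa^2$.

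(c) We use a small-ball argument in the manner of [15]. Recall that $e_t=y_t-\sum_{i\ge1}G_iy_{t-i}$. Given the outputs before time $(j-1)p$, the vector $Z_{jp}$ is therefore Gaussian with covariance $\mathcal T^{-1}(I\otimes\bar R)\mathcal T^{-\top}$. Here $\mathcal T$ is block triangular Toeplitz, and $\|\mathcal T\|\le1+\sum_i\|G_i\|$. This covariance is at least $aI$ for a system constant $a>0$.

For a unit vector $v$, the conditional mean of $\exp(-(v^\top Z_{jp})^2/a)$ is thus at most $3^{-1/2}$. With $\tau=\lfloor(T-1)/p\rfloor$, Markov's inequality gives
$$\mathbb P\Big(\sum_{j=1}^\tau(v^\top Z_{jp})^2\le a\tau/4\Big)\le e^{\tau/4}3^{-\tau/2}\le e^{-\tau/4}.$$
Take a union bound over a $T^{-c'}$-net of the sphere with at most $(3T^{c'})^{mp}$ points. Its total probability is below $\delta/(8T)$ for large $T$. By (a), we can choose $c'$ so that passing to the nearest net point changes $v^\top V_Tv$ by at most one. Hence $V_T\succeq(a\tau/4)I$.

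(d) By (3),
$$(\hat G-G)V_T^{1/2}=\Big(-G+\sum_{t<T}b_tZ_t^\top+\sum_{t<T}e_tZ_t^\top\Big)V_T^{-1/2}.$$
The first term has norm at most $c$. The second has norm at most $(\sum_{t<T}\|b_t\|^2)^{1/2}\le1$. For the third, apply Fact 1 of Appendix B to each row, noting that $\log\det V_T\lesssim1$ by (a). ∎

### A.2 The Gram matrix

For $X\in\mathbb R^{m\times mp}$, define the quadratic form
$$B_k(X)=k\|X\|_{\rm F}^2+\|X\Psi U_k^{1/2}\|_{\rm F}^2.$$

**Lemma 2.** We have $\|\Psi\|\lesssim1$. On $\mathcal E_T$, for $T\le k\le T^{3/2}$ and all $X$,
$$\|XV_k^{1/2}\|_{\rm F}^2\lesssim B_k(X),\qquad B_T(X)\lesssim\|XV_T^{1/2}\|_{\rm F}^2.$$

*Proof.* For $1\le j\le p$ we have $\|A_u^{-j}\|\le cj^n\lesssim1$, which bounds $\Psi$. Also $\|x_t^s\|\lesssim1$, and
$$u_{t-j}=A_u^{-j}u_t-\sum_{i=1}^jA_u^{i-1-j}L_ue_{t-i}.$$
Hence $\|Z_t-\Psi u_t\|\lesssim1$. Summing squares gives the first inequality. It also gives $B_T(X)\lesssim\|XV_T^{1/2}\|_{\rm F}^2+T\|X\|_{\rm F}^2$, and Lemma 1(c) absorbs the last term. ∎

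The next lemma expresses a sample through earlier ones, using a multiple of the characteristic polynomial. Related devices appear in [6, 7].

**Lemma 3.** On $\mathcal E_T$, we have $Z_k^\top V_k^{-1}Z_k\lesssim T^{-1/(2n+1)}$ for $T\le k\le T^{3/2}$.

*Proof.* Let $z$ act as the backward shift, and let $\chi(z)=\det(I-zA)=\prod_{i=1}^n(1-\lambda_iz)$. Since $y=(I+zC(I-zA)^{-1}L)e$, the sequence $\chi(z)y$ is a fixed finite moving average of $e$. Its terms up to time $k$ are $\lesssim1$.

For an integer $h\ge1$, define the real polynomial
$$q(z)=\prod_{i=1}^n\Big(1-\frac1h\sum_{j=1}^h(\lambda_iz)^j\Big)=\chi(z)\prod_{i=1}^n\sum_{j=0}^{h-1}\Big(1-\frac jh\Big)(\lambda_iz)^j,$$
and write $q(z)=1-\sum_{j\ge1}\alpha_jz^j$.

Each average in the first product has coefficients of absolute sum at most $1$ and Euclidean norm at most $h^{-1/2}$. Expanding and applying Young's convolution inequality gives $\|\alpha\|\le2^nh^{-1/2}$. The coefficients of $q/\chi$ have absolute sum at most $h^n$. Therefore
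$$Z_k=\sum_{j\ge1}\alpha_jZ_{k-j}+\zeta_k,\qquad\|\zeta_k\|\lesssim h^n.$$
Since $\|V_k^{-1/2}[Z_0,\dots,Z_{k-1}]\|\le1$ and $V_k\gtrsim TI$, we get $\|V_k^{-1/2}Z_k\|\lesssim h^{-1/2}+h^nT^{-1/2}$. Take $h=\lceil T^{1/(2n+1)}\rceil$. ∎

### A.3 Growth of the marginally stable state

This lemma is used only for the lower bound.

**Lemma 4.** Almost surely, $\det U_T\ge T^{n_u+K}/\log^cT$ for all but finitely many $T=2^j$.

*Proof.* Assume $r=n_u\ge1$, and let $\Gamma_s=\mathbb E\,u_su_s^\top$. Controllability gives $\Gamma_n\succ0$, and
$$n\Gamma_{s+n}\succeq\sum_{t<s}A_u^t\Gamma_n(A_u^t)^\top.$$
Use a complex basis in which the blocks of $A_u$ are $\lambda(I+\mathsf N)$, with $\mathsf N$ a nilpotent shift. Bound $\Gamma_n$ below by a multiple of the identity in that basis.

A block of size $\kappa$ then contributes at least a constant times the Gram matrix of the functions $\binom t0,\dots,\binom t{\kappa-1}$ on $0\le t<s$. After its $i$th row and column are divided by $s^{i-1/2}/(i-1)!$, this matrix converges to the nonsingular Hilbert matrix. Thus $\det\Gamma_s\ge s^K/c$ for all sufficiently large $s$.

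Take $s=\lfloor T/(2r)\rfloor$. There are $s^r$ tuples $0=t_0<t_1<\dots<t_r<T$ with all gaps in $[s,2s)$. For such a tuple, let $\eta_i$ be the contribution of the last $s$ innovations to $u_{t_i}$. The $\eta_i$ are i.i.d. $\mathcal N(0,\Gamma_s)$.

In $\det[u_{t_1},\dots,u_{t_r}]$, replace $u_{t_i}$ by $\eta_i$ for $i=r,\dots,1$. At each step, $\eta_i$ is centered and independent of $u_{t_i}-\eta_i$ and the other columns, so the second moment does not increase. By Cauchy–Binet,
$$\mathbb E\det U_T\ge s^r\,r!\det\Gamma_s\ge T^{r+K}/c.$$
Finally, $\det U_T$ is a nonnegative polynomial of degree at most $2r$ in the innovations. Apply Fact 2 of Appendix B with $\varepsilon=(\log T)^{-4r}$, and then Borel–Cantelli. ∎

## B Background on Martingales and Gaussian Polynomials

**Fact 1** ([16, Theorem 1]). Let $Z_t$ be predictable vectors and $V_k=I+\sum_{t<k}Z_tZ_t^\top$. Let $\varepsilon_t$ be adapted, conditionally centered and conditionally $\sigma$-sub-Gaussian. With probability at least $1-\delta'$, for all $k$,
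$$\Big\|V_k^{-1/2}\sum_{t<k}\varepsilon_tZ_t\Big\|^2\le2\sigma^2\log\frac{\sqrt{\det V_k}}{\delta'}.$$

**Fact 2** ([17, Theorem 8]). If $f$ is a nonzero polynomial of degree at most $r$ in a standard Gaussian vector, then $\mathbb P(|f|\le\varepsilon\,\mathbb E|f|)\le C_0r\varepsilon^{1/r}$, where $C_0$ is universal.

**Lemma 5.** Let $a_k$ be predictable vectors, and let $M_k$ be predictable matrices with $0\preceq M_k\preceq\gamma^2I$. Fix $\varepsilon>0$. Each of the following holds for all partial sums with probability at least $1-\delta'$:
$$2\sum a_k^\top e_k\le\varepsilon\sum\|a_k\|^2+\frac{2\sigma^2}{\varepsilon}\log\frac1{\delta'},\tag{9}$$
$$\sum e_k^\top M_ke_k\le(1+\gamma)\sigma^2\sum\operatorname{tr}M_k+4\sigma^2\gamma\log\frac1{\delta'}.\tag{10}$$

*Proof.* Conditionally on the past, $\mathbb E\exp(2\lambda a_k^\top e_k)\le\exp(2\lambda^2\sigma^2\|a_k\|^2)$. For (9), take $\lambda=\varepsilon/(2\sigma^2)$.

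For (10), take $\lambda=1/(4\sigma^2\gamma)$. The inequality $-\log(1-x)\le x/(1-x)$, used for $0\le x\le\gamma/2$, gives
$$\mathbb E\exp(\lambda e_k^\top M_ke_k)=\det(I-2\lambda\bar R^{1/2}M_k\bar R^{1/2})^{-1/2}\le\exp\big(\lambda(1+\gamma)\sigma^2\operatorname{tr}M_k\big).$$
In both cases, apply Ville's maximal inequality to the resulting nonnegative supermartingale. ∎

## C Proof of Theorem 1

### C.1 Accuracy of the tangent space

**Lemma 6.** For large $T$, on $\mathcal E_T$:

- (a) $\dim\mathcal M\le2mn$;
- (b) $\|\Pi G\|_{\rm F}\lesssim T^{-1}$;
- (c) every $Y\in\mathbb R^{m\times n_u}$ equals $X\Psi$ for some $X\in\mathcal M$ with $\|X\|_{\rm F}\le c\|Y\|_{\rm F}$.

*Proof.* We first derive a perturbation bound of the type in [13]. The true Hankel matrices are $H=\mathcal O\mathcal C$ and $H'=\mathcal OF\mathcal C$, where $\mathcal O$ and $\mathcal C$ are the observability and controllability matrices of $(F,L,C)$ with $p/2$ blocks. This triple is stable and minimal. For $p\ge2n$, the $n$ nonzero singular values of $\mathcal O$, $\mathcal C$ and $H$ therefore lie in $[1/c,c]$.

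By Lemma 1(c,d),
$$\epsilon:=\max(\|\hat H-H\|,\|\hat H'-H'\|)\lesssim T^{-1/2}.$$
Weyl's inequality shows that exactly $n$ singular values are kept, that $\|\Sigma^{-1}\|\le c$, and that $\|(I-\mathsf U\mathsf U^\top)H\|\le2\epsilon$. If $n=0$, we are done.

Put $S=\mathsf U^\top\mathcal O$. Multiplying $(I-\mathsf U\mathsf U^\top)H$ by $\mathcal C^\dagger$ gives $\mathcal O=\mathsf US+O(\epsilon)$, so $\|S\|,\|S^{-1}\|\le c$. Moreover,
$$S\mathcal C=\mathsf U^\top H=\Sigma\mathsf V^\top+O(\epsilon),\qquad \hat F=SFS^{-1}(S\mathcal C)\mathsf V\Sigma^{-1}+O(\epsilon).$$
It follows that
$$(\hat F,\hat L,\hat C)=(SFS^{-1},SL,CS^{-1})+O(\epsilon).\tag{11}$$
Choose a norm in which $F$ is a strict contraction. It shows that every $F'$ on the segment from $\hat F$ to $SFS^{-1}$ satisfies $\|F'^j\|\le c\varrho^j$, for a system constant $\varrho<1$. Hence the second derivatives of $\mathcal G$ are bounded, uniformly in $p$, on the segment between the two triples in (11). Similarly, with $\mathcal K=[L,FL,\dots,F^{p-1}L]$,
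$$\hat{\mathcal K}:=[\hat L,\hat F\hat L,\dots,\hat F^{p-1}\hat L]=S\mathcal K+O(\epsilon).$$
In particular, $\hat{\mathcal K}$ has full row rank.

(a) The domain of $\mathcal G$ has dimension $n^2+2mn$. By similarity invariance, the differential vanishes on $(E\hat F-\hat FE,\ E\hat L,\ -\hat CE)$ for every $E\in\mathbb R^{n\times n}$. Such a direction is zero only if $E\hat{\mathcal K}=0$, that is, $E=0$. So the kernel has dimension at least $n^2$.

(b) Varying $\hat C$ alone shows that $\mathcal M$ contains $C'\hat{\mathcal K}$ for every $C'\in\mathbb R^{m\times n}$. In particular, it contains $\mathcal G(\hat F,\hat L,\hat C)$. Taylor's theorem and (11) now give $\|\Pi G\|_{\rm F}\le c\epsilon^2$.

(c) Let $\iota=(I;0)\in\mathbb R^{n\times n_u}$. Then $LC_u=\iota A_u-F\iota$, so the following sum telescopes:
$$\mathcal K\Psi=\sum_{j=1}^pF^{j-1}(\iota A_u-F\iota)A_u^{-j}=\iota-F^p\iota A_u^{-p}.$$
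Thus $\|\hat{\mathcal K}\Psi-S\iota\|\lesssim T^{-1/2}$. For large $T$, the matrix $\hat{\mathcal K}\Psi$ has full column rank and a pseudoinverse of norm at most $c$. Take $X=Y(\hat{\mathcal K}\Psi)^\dagger\hat{\mathcal K}$. ∎

### C.2 The log-determinant in one epoch

**Lemma 7.** For large $T$, on $\mathcal E_T$, and for $T\le N\le T^{3/2}$,
$$\Delta_N:=\log\frac{\det W_N}{\det W_T}\le2mn\log\frac NT+m\big(\psi(N)-\psi(T)\big)+c\log\frac\ell\gamma.$$

*Proof.* We write $W_k(X)$ for the quadratic form of $W_k$.

*A complement of $\mathcal M$.* Let $\mathcal Z=\{X:X\Psi=0\}$, and let $\mathcal Y$ be the orthogonal complement of $\mathcal M\cap\mathcal Z$ in $\mathcal Z$. By Lemma 6(c), $\mathcal M+\mathcal Z$ is the whole space. Hence $\mathbb R^{m\times mp}=\mathcal M\oplus\mathcal Y$, although this sum need not be orthogonal.

Given $Y\in\mathcal Y$, Lemma 6(c) provides $X\in\mathcal M$ with $X\Psi=(\Pi Y)\Psi$ and $\|X\|_{\rm F}\lesssim\|\Pi Y\|_{\rm F}$. Then $Y-\Pi Y+X$ lies in $\mathcal M\cap\mathcal Z$, so it is orthogonal to $Y$. Therefore
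$$\|Y\|_{\rm F}\le\|\Pi Y-X\|_{\rm F}\lesssim\|\Pi Y\|_{\rm F}\qquad(Y\in\mathcal Y).\tag{12}$$

A ratio of determinants of quadratic forms does not depend on the basis. In a basis adapted to $\mathcal M\oplus\mathcal Y$, the determinant of $W_k$ is the product of the determinants of its restriction to $\mathcal Y$ and of the Schur complement
$$W'_k(X)=\min_{Y\in\mathcal Y}W_k(X+Y),\qquad X\in\mathcal M.$$

*The restriction to $\mathcal Y$.* By Lemma 2 and (12),
$$W_N(Y)-W_T(Y)\lesssim B_N(Y)=N\|Y\|_{\rm F}^2\lesssim\frac N\mu W_T(Y)\le T^{-1/4}W_T(Y).$$
Since $\dim\mathcal Y\le m^2p$, this factor contributes at most $1$ to $\Delta_N$ for large $T$.

*The Schur complement.* For $X\in\mathcal M$, Lemma 2 gives $W'_N(X)\le W_N(X)\lesssim B_N(X)$. For $Y\in\mathcal Y$, Lemma 2 and (12) give
$$W_T(X+Y)\gtrsim\gamma B_T(X+Y)+\mu\|Y\|_{\rm F}^2\ge\gamma\big(B_T(X+Y)+B_T(Y)\big)\ge\tfrac\gamma2B_T(X).$$
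Because $\nu:=\dim\mathcal M\le2mn$, we obtain
$$\Delta_N\le\log\frac{\det(B_N|_{\mathcal M})}{\det(B_T|_{\mathcal M})}+c\log\frac\ell\gamma.\tag{13}$$

Let $\mathcal P:\mathcal M\to\mathbb R^{m\times n_u}$ be the map $X\mapsto X\Psi$, and let $\mathcal U_k=U_k\otimes I_m$. In an orthonormal basis of $\mathcal M$, Sylvester's identity gives
$$\det(B_k|_{\mathcal M})=k^\nu\det\big(I+k^{-1}\mathcal U_k^{1/2}\mathcal P\mathcal P^\top\mathcal U_k^{1/2}\big).$$
Lemma 6(c) and $\|\Psi\|\lesssim1$ imply $I\lesssim\mathcal P\mathcal P^\top\lesssim I$. The last determinant has fixed size $mn_u$, so
$$\big|\log\det(B_k|_{\mathcal M})-\nu\log k-m\psi(k)\big|\le c\log(2\ell).$$
Substitute this into (13) for $k=T$ and $k=N$. ∎

### C.3 The regret in one epoch

**Lemma 8.** Let $T=T_l$ be large. With probability at least $1-\delta/T$, the event $\mathcal E_T$ holds and, for all $T\le N\le T_{l+1}$,
$$\mathcal R_{[T,N)}:=\sum_{k=T}^{N-1}\big(\|y_k-\tilde y_k\|^2-\|e_k\|^2\big)\le\sigma^2\Delta_N+c\gamma\ell^c.$$

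*Proof.* We use the recursive least-squares identities, as in [18]. Sums run over $T\le k<N$. Put
$$d_k=\hat y_k-\tilde y_k,\quad r_k=e_k+d_k,\quad \Lambda_k=\Phi_kW_k^{-1}\Phi_k^\top,\quad M_k=I-(I+\Lambda_k)^{-1}.$$
Since $W_k\succeq\gamma V_k\otimes I_m$, Lemma 3 gives, on $\mathcal E_T$,
$$\|M_k\|\le\|\Lambda_k\|\le\gamma^{-1}Z_k^\top V_k^{-1}Z_k\le\gamma^2.$$
Also, $\sum\operatorname{tr}M_k\le\sum\log\det(I+\Lambda_k)=\Delta_N$.

Completing the square gives $\min J_{k+1}-\min J_k=r_k^\top(I-M_k)r_k$. As $\min J_T\ge0$, we have
$$\sum r_k^\top(I-M_k)r_k\le J_N(G)=J_T(G)+\sum\|e_k+b_k\|^2.$$
Lemmas 1(d) and 6(b) give $J_T(G)\lesssim\gamma+\mu T^{-2}\lesssim\gamma$. By Lemma 1(a), the terms involving $b_k$ total $\lesssim T^{-3/2}$. Finally,
$$r_k^\top M_kr_k\le(1+\gamma)e_k^\top M_ke_k+(1+\gamma^{-1})\gamma^2\|d_k\|^2.$$
Combining these estimates,
$$\mathcal R_{[T,N)}\le c\gamma\ell^c+(1+\gamma)\sum e_k^\top M_ke_k+2\gamma\sum\|d_k\|^2.\tag{14}$$

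We apply Lemma 5 twice with $\delta'=\delta/(4T)$, without conditioning on $\mathcal E_T$. First, $\mathcal R_{[T,N)}=\sum\|d_k\|^2+2\sum d_k^\top e_k$. So (9), with $a_k=-d_k$ and $\varepsilon=1/2$, gives
$$\sum\|d_k\|^2\le2\mathcal R_{[T,N)}+c\ell.$$
Second, apply (10) to the predictable matrices $M_k\mathbf 1\{\|M_k\|\le\gamma^2\}$, which equal $M_k$ on $\mathcal E_T$. Then (14) becomes
$$(1-4\gamma)\mathcal R_{[T,N)}\le(1+\gamma)^2\sigma^2\Delta_N+c\gamma\ell^c.$$
For large $T$ we have $\gamma\le1/8$. Lemmas 7 and 1(b) give $0\le\Delta_N\lesssim1$, and the claim follows. ∎

### C.4 The bound for the whole regret

The epochs start at $3,5,11,36,216,\dots$. They satisfy $T_{l+1}\ge T_l^{7/5}$ and $\sum_l1/T_l<2/3$. Hence Lemma 8 holds in all large epochs with probability at least $1-2\delta/3$. Let $T_\circ\le T_*^{3/2}$ be the start of the first large epoch.

*Large epochs.* For $N\ge T_\circ$, add Lemmas 7 and 8 over the epochs covering $[T_\circ,N+1)$. The main terms telescope. Use $\psi(T_\circ)\ge0$, and bound $\psi(N+1)$ by Lemma 1(b). Since $\log\ell\le\gamma\ell+\sqrt{\log T}$, the regret from time $T_\circ$ to time $N$ is at most
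$$\sigma^2m(2n+K)\log(N+1)+c\sum_{l:\,T_l\le N}\Big(\sqrt{\log T_l}+e^{-\sqrt{\log T_l}}\log^c(T_l/\delta)\Big).$$
The sequence $\log T_l$ grows geometrically. The sum is therefore at most $c\sqrt{\log N}+c\log^c(e/\delta)$.

*Early epochs.* Up to an additive constant, the first term of (7) equals
$$\gamma\|X\|_{\rm F}^2+\gamma\sum_{t<T}\|y_t-XZ_t\|^2.$$
Comparing $\tilde G_k$ with $X=0$ gives $\gamma\|\tilde G_k\|_{\rm F}^2\le\sum_{t<k}\|y_t\|^2$. As $\gamma^{-1}\le k$, we always have $\|\tilde y_k\|\le\sqrt k\sum_{t<k}\|y_t\|^2$. With probability at least $1-\delta/3$, every $\|y_k\|$ with $k<T_\circ$ is at most $c\log^c(e/\delta)$. The total loss before $T_\circ$ then has a bound of the same form. This proves the theorem under Assumption 1.

*Other initial states.* In (1), the pair $(y_0,x_1)$ is a nondegenerate Gaussian for every Gaussian or deterministic $x_0$, because $Q,R\succ0$. Given this pair, the law of the later outputs does not depend on the law of $x_0$. The likelihood ratio of two nondegenerate Gaussians lies in $L^q$ for some $q>1$.

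By Hölder's inequality, an output event of probability $\delta'$ under $x_0\sim\mathcal N(0,P)$ has probability at most $c(\delta')^{1-1/q}$ under the given law. The regret is a function of the outputs. So it suffices to apply the result above with $\delta'=(\delta/c)^{q/(q-1)}$. ∎

## D Proof of Theorem 2

### D.1 A family of nearby systems

By observability, $C_u$ is injective on each eigenspace of $A_u$, and these have dimension at most $g$. By the Hautus test, a generic $S\in\mathbb R^{g\times m}$ of rank $g$ makes $(A_u,SC_u)$ observable. Fix such an $S$, and let the columns of $S_\perp$ be an orthonormal basis of $\ker S$.

The map $E\mapsto(EA_s-A_sE,\,-C_sE)$ is injective, again by observability. Let $\mathcal V$ be a complement of its range, so that $\dim\mathcal V=m(n-n_u)$. Consider the family
$$A_\theta=\operatorname{diag}(A_u,A_s+A'),\qquad C_\theta=[C_u+S_\perp\Theta,\ C_s+C'],\qquad L_\theta=L+L'.$$
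Its parameter $\theta$ consists of $\Theta\in\mathbb R^{(m-g)\times n_u}$, $(A',C')\in\mathcal V$ and $L'\in\mathbb R^{n\times m}$. Its dimension is $\nu=2mn-gn_u$. This family is used for part (a).

For part (b), drop $L'$, so that $\nu=mn-gn_u$. Keep $P$ and $\bar R$ fixed, and set
$$L_\theta=A_\theta PC_\theta^\top\bar R^{-1},\qquad R_\theta=\bar R-C_\theta PC_\theta^\top,\qquad Q_\theta=P-A_\theta PA_\theta^\top+L_\theta\bar RL_\theta^\top.$$
For small $\theta$, we have $Q_\theta,R_\theta\succ0$, and $P$ is the stabilizing Riccati solution. So these models come from (1). If $m=1$ and $A$ is invertible, the linear map $P\mapsto A_\theta PC_\theta^\top$ from symmetric matrices to $\mathbb R^n$ is onto. Perturbing $P$ then realizes every small $L'$, so the first family also comes from (1).

For either family, put $D'=\nu+(m-g)K$. This equals $D$ for the first family and $D-mn$ for the second. We prove the lower bound with constant $D'$ for almost every small $\theta$.

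We first check that $\theta\mapsto(G_1,\dots,G_{2n})$ has injective differential at $0$. Suppose its derivative vanishes in some direction, denoted by a dot. Let $\mathcal O$ and $\mathcal C$ be the observability and controllability matrices of $(F,L,C)$ with $n$ blocks. From $\dot{\mathcal O}\mathcal C+\mathcal O\dot{\mathcal C}=0$, we get $\dot{\mathcal O}=-\mathcal OE$ and $\dot{\mathcal C}=E\mathcal C$, where $E=\dot{\mathcal C}\mathcal C^\dagger$. Differentiating $\mathcal OF\mathcal C$ then gives $\dot F=EF-FE$. Hence
$$\dot A=EA-AE,\qquad\dot L=EL,\qquad\dot C=-CE.$$
The spectra of $A_u$ and $A_s$ are disjoint and $\dot A$ is block diagonal, so $E=\operatorname{diag}(E_u,E_s)$. The choice of $\mathcal V$ forces $E_s=0$. The block $E_u$ commutes with $A_u$ and satisfies $SC_uE_u=0$, so observability gives $E_u=0$. The direction is therefore zero.

Consequently there is a closed ball $\Omega$ around $0$ on which, for all $p\ge2n$,
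$$\|\theta-\theta'\|\le c\|G(\theta)-G(\theta')\|_{\rm F}.\tag{15}$$
Shrink $\Omega$ so that all its models are minimal, and so that $F_\theta$ and $A_s+A'$ are uniform strict contractions in fixed norms.

### D.2 An observer common to the family

Choose $L_0$ such that $F_0=A_u-L_0SC_u$ is stable, and define
$$\xi_{k+1}=F_0\xi_k+L_0Sy_k,\qquad\xi_0=0,\qquad\Xi_T=\sum_{k<T}\xi_k\xi_k^\top.$$
These quantities depend only on the data.

For any data and any $\theta\in\Omega$, running the filter of $\theta$ produces sequences $e(\theta)$, $u(\theta)$ and $x^s(\theta)$ that satisfy (2). Since $SS_\perp=0$,
$$u_{k+1}-\xi_{k+1}=F_0(u_k-\xi_k)+L_{u,\theta}e_k-L_0S(C_{s,\theta}x_k^s+e_k).$$
Thus $u(\theta)-\xi$ and $x^s(\theta)$ are outputs of stable filters driven by $e(\theta)$. It follows that
$$y-(C_u+S_\perp\Theta)\xi=\mathcal S_\theta\,e(\theta),\tag{16}$$
where $\mathcal S_\theta$ is a causal convolution. Its coefficients and their derivatives in $\theta$ decay geometrically, uniformly on $\Omega$. As an operator on square-summable sequences, $\mathcal S_\theta$ is therefore uniformly bounded and Lipschitz in $\theta$.

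### D.3 Small confidence sets

Let $T=2^j$. We define a set $\Omega_T\subseteq\Omega$ from the data $y_0,\dots,y_{T-1}$. It is empty unless
$$V_T\succeq\gamma TI\qquad\text{and}\qquad\det(I+\Xi_T/T)\ge\gamma T^K.$$
When these hold, it consists of all $\theta$ with
$$\|(\hat G-G(\theta))V_T^{1/2}\|_{\rm F}\le\gamma^{-1},\qquad\max_{k<T}\|e_k(\theta)\|\le\gamma^{-1}.$$

*Coverage.* Fix the true parameter $\theta$. By Lemma 1 with $\delta=1/2$ and Borel–Cantelli, almost surely $\mathcal E_T$ holds for all large $j$. On this event $\|u_k-\xi_k\|\lesssim1$, so $U_T\lesssim TI+\Xi_T$. Lemma 4 then gives $\det(I+\Xi_T/T)\gtrsim T^K$. Since $\gamma^{-1}$ outgrows every power of $\log T$, almost surely $\theta\in\Omega_T$ for all large $j$.

*Volume.* Here the $o(1)$ terms are uniform in the data and the parameters. Let $\theta,\theta'\in\Omega_T$. By (15), $\|\theta-\theta'\|\le T^{-1/2+o(1)}$.

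The bound on $e(\theta)$ makes $\hat x_k(\theta)$ at most polynomial in $T$. Hence $\|b_k(\theta)\|\le T^{-3}$ for large $j$, and likewise for $\theta'$. In Euclidean norm over the times $k<T$, equation (3) now gives
$$\|e(\theta)-e(\theta')\|\le T^{o(1)},\qquad\|e(\theta)\|\le T^{1/2+o(1)}.$$
Subtracting (16) for the two parameters yields
$$\|(\Theta-\Theta')\Xi_T^{1/2}\|_{\rm F}\le c\|e(\theta)-e(\theta')\|+c\|\theta-\theta'\|\,\|e(\theta)\|\le T^{o(1)}.$$
Thus a nonempty $\Omega_T$ lies in an ellipsoid
$$T\|\theta-\theta'\|^2+\|(\Theta-\Theta')\Xi_T^{1/2}\|_{\rm F}^2\le T^{o(1)}$$
centered at any of its points $\theta'$. Its volume satisfies
$$\operatorname{vol}\Omega_T\le T^{-\nu/2+o(1)}\det(I+\Xi_T/T)^{-(m-g)/2}\le T^{-D'/2+o(1)}.\tag{17}$$

### D.4 From volume to regret

Let $\pi_\theta$ be the density of $(y_0,\dots,y_{T-1})$ under $\theta$. Let $\tilde\pi$ be the density under which $y_k$, given the past, is $\mathcal N(\tilde y_k,\bar R)$. With $d_k=\hat y_k-\tilde y_k$,
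$$\bar{\mathcal R}_T:=2\log\frac{\pi_\theta}{\tilde\pi}=\mathcal L_T+2\sum_{k<T}d_k^\top\bar R^{-1}e_k,\qquad\mathcal L_T:=\sum_{k<T}d_k^\top\bar R^{-1}d_k.$$
For $\varepsilon>0$, Fubini's theorem and (17) give
$$\int_\Omega\mathbb P_\theta\big(\theta\in\Omega_T,\ \bar{\mathcal R}_T\le(D'-\varepsilon)\log T\big)\,d\theta\le T^{(D'-\varepsilon)/2}\int\tilde\pi(y)\operatorname{vol}\Omega_T(y)\,dy\le T^{-\varepsilon/2+o(1)}.$$
This is summable over $T=2^j$. Apply Borel–Cantelli and coverage, with $\varepsilon$ running through the positive rationals. For almost every $\theta$, we obtain $\liminf_j\bar{\mathcal R}_{2^j}/\log2^j\ge D'$ almost surely.

By (9), almost surely, for every rational $\varepsilon\in(0,1)$ and all $N$,
$$\bar{\mathcal R}_N\le(1+\varepsilon)\mathcal L_N+O(1),\qquad\mathcal R_N\ge(1-\varepsilon)\sum_{k\le N}\|d_k\|^2-O(1),$$
with random constants that do not depend on $N$.

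The first inequality gives $\liminf_j\mathcal L_{2^j}/\log2^j\ge D'$. Since $\mathcal L_N$ is nondecreasing, the same holds along all $N$. The second inequality, together with $\sum_{k\le N}\|d_k\|^2\ge\lambda_{\min}(\bar R)\mathcal L_N$, then gives
$$\liminf_{N\to\infty}\frac{\mathcal R_N}{\log N}\ge\lambda_{\min}(\bar R)D'\qquad\text{almost surely}.$$
This holds for almost every $\theta\in\Omega$, and hence for some $\theta$ in every neighborhood of $0$. ∎
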